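# Learning VC Classes from Entropically Independent Data via Sequential Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of finite VC dimension can be learned from independent data at a rate that depends on the class only through its dimension. The same is now known under Dobrushin's condition. We ask whether it holds under entropic independence, a condition that also covers long-range Gaussian fields and networked examples. It does not. We construct a class of VC dimension at most nine that no algorithm can learn from exchangeable, noiseless, 2-entropically independent samples. We then determine the size of the failure. For $n$ observations with constant $K\ge2$, put $m=n/K$. Over classes with $M$ hypotheses and VC dimension $d\gtrsim\log^*M$, the worst-case minimax excess risk has order $\min\{1,\sqrt{d/m}+(d/m)\log(2+d^{-1}\log M)\}$. The dependence on $M$ is exponentially smaller than in the union bound. For infinite classes, the logarithm of the sample size plus the total correlation takes the place of the double logarithm. When entropic independence survives conditioning on part of the sample, the dependence on $M$ is at most a triple logarithm.

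## 1 Introduction

Classical generalization bounds assume independent observations. For a class of VC dimension $d$, training and test errors then agree uniformly to order $\sqrt{d/n}$, however many hypotheses the class contains. Measurements of a spatial field and labels on a network are not independent. It is common to correct for this by replacing $n$ with an effective sample size. Such a correction is usually easy to justify for one fixed hypothesis. Justifying it for a whole class is harder, because the symmetrization step of the VC theorem requires independence.

Blocking arguments give rates under mixing conditions (Yu, 1994), and Young (2026) develops such bounds for spatial data. Adams and Nobel (2010) prove uniform convergence, without a rate, for all stationary ergodic processes. Dagan et al. (2019) prove learnability under Dobrushin's condition and uniform convergence under a stronger condition. They also suggest studying learnability under other types of dependence. A recent preprint (arXiv:2612.24970) obtains sharp rates under Dobrushin's condition alone. However, that condition controls worst-case influences in total variation, and it fails for every Gaussian vector with correlated coordinates.

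*Entropic independence* (Anari et al., 2022), also called approximate subadditivity of entropy, is a natural alternative. It holds for Gaussian fields (Chen et al., 2015), for observations built from shared independent variables (Finner, 1992), and for spectrally independent spin systems with bounded marginals (Blanca et al., 2022). With constant $K$, it gives every fixed hypothesis the Chernoff bound of $m=n/K$ independent observations. A union bound over $M$ hypotheses then gives the rate $\sqrt{\log M/m}$. See Gavinsky et al. (2015) for such tail bounds, and Wang et al. (2017) for learning bounds based on covering numbers. To our knowledge, it has remained open whether $\log M$ can be replaced by the VC dimension, and even whether VC classes are learnable under this condition.

We settle both questions. The contributions are as follows.

1. *Uniform convergence.* We prove the rate
$$\sqrt{\frac dm}+\frac dm\,\Lambda(M),\qquad \Lambda(M)=\log\Big(2+\frac{\log M}{d}\Big).\tag{1}$$
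We also give a version for infinite classes, which applies to Gaussian fields with long-range dependence.

2. *Impossibility and optimality.* Finite VC dimension does not imply learnability, even with $K=2$ and no label noise. No algorithm improves on (1) by more than a constant factor once $d$ exceeds a multiple of the iterated logarithm of $M$.

3. *Stronger forms of the condition.* If the condition survives conditioning on part of the sample, or if entropy approximately tensorizes, the dependence on $M$ improves from $\Lambda(M)$ to its logarithm.

Section 2 formulates the problem. Section 3 develops the two constructions behind the bounds, and Section 4 states the guarantees. Section 5 applies them to Gaussian fields, and Section 6 discusses what remains open. The proofs are collected in the Supplementary Material.

## 2 Problem definition

### 2.1 Learning from independent data

Let $Z=(Z_1,\dots,Z_n)$ have law $\mu$ on $\mathcal Z^n$, where $\mathcal Z$ is a standard Borel space. Write $\mu_i$ for the law of $Z_i$, and $\mu_S$ for the law of $Z_S=(Z_i)_{i\in S}$. Let $P=n^{-1}\sum_i\mu_i$, and let $P_Z$ be the empirical measure. For a countable class $\mathcal F$ of measurable $\{0,1\}$-valued functions with VC dimension at most $d$, where $d\ge1$, the generalization gap is
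$$\Delta=\|P_Z-P\|_{\mathcal F}=\sup_{f\in\mathcal F}|P_Zf-Pf|.$$

In classification, $Z_i$ is a feature–label pair and $\mathcal F$ consists of the zero–one losses of a class $\mathcal H$. This class has the same VC dimension as $\mathcal H$. The error of a classifier is measured under $P$. Its excess risk is its error minus the infimum of the errors in $\mathcal H$. Empirical risk minimization has excess risk at most $2\Delta$.

Throughout, $c$ and $C$ are positive universal constants and $\log$ is the natural logarithm. We write $\log^*x$ for the number of applications of $\log_2$ needed to bring $x$ to at most one.

**Lemma 1 (Independent data).**

(a) The empirical measure of $k$ independent draws from a law is within $C\sqrt{d/k}$ of that law in expected $\|\cdot\|_{\mathcal F}$ distance. The same holds for $k$ draws without replacement from a finite population.

(b) For the class of all classifiers on $d$ points, the minimax expected excess risk from $k$ i.i.d. examples is at least $c\min\{1,\sqrt{d/k}\}$.

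Both parts are standard. For (a), see van der Vaart and Wellner (1996, Theorems 2.6.4 and 2.14.1 and Proposition A.1.9). For (b), see Anthony and Bartlett (1999, Chapter 5).

### 2.2 What changes for dependent data

For $K\ge1$, the sample is *$K$-entropically independent* if
$$\sum_{i=1}^n\mathrm{KL}(\nu_i\|\mu_i)\le K\,\mathrm{KL}(\nu\|\mu)\quad\text{for every law }\nu\text{ on }\mathcal Z^n.\tag{2}$$
We call $m=n/K$ the effective sample size. By Carlen and Cordero-Erausquin (2009, Theorem 2.1), condition (2) is equivalent to
$$\mathbb E\prod_{i=1}^n g_i(Z_i)\le\prod_{i=1}^n\{\mathbb E\,g_i(Z_i)^K\}^{1/K}\quad\text{for all measurable }g_i\ge0.\tag{3}$$
Independent samples have $K=1$. By (3) and Jensen's inequality, transforming each observation separately, possibly with independent noise, preserves $K$. By Hölder's inequality, repeating each observation at most $k$ times multiplies $K$ by at most $k$.

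The following example shows what (2) rules out. Choose a uniformly random affine function $x\mapsto a+bx$ over a field of prime order $q\ge n$, and let $Z_i=(i,a+bi)$. The observations are pairwise independent, and lines have VC dimension two. Yet $\Delta=1-1/q$ for $n\ge2$. Condition (2) detects the problem. Fixing the line costs $2\log q$ in divergence and moves each marginal by $\log q$, so $K\ge n/2$.

Thus (2) prevents a short description from being informative about many individual observations. The question is whether this is enough to control $\Delta$.

## 3 Method

Both bounds come from conditioning on one scale at a time. For the upper bound, we condition on successively finer approximations of the worst hypothesis. For the lower bound, we generate a sample in which every scale is used.

### 3.1 Conditioning on successive approximations

Let $Q$ be a Markov kernel that assigns a law $Q_z$ on $\mathcal Z$ to each $z\in\mathcal Z^n$. Call it *$\eta$-contracting* if $\mathrm{KL}(\nu Q\|P)\le\eta\,\mathrm{KL}(\nu\|\mu)$ for all $\nu$. By joint convexity of the divergence, (2) makes the kernel $Q_z=P_z$ contracting with $\eta=1/m$.

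Put $\epsilon_j=\exp(-2^j)$. Let $\mathcal N_j$ be the collection of sets $\{f\ne g\}$ with $f,g\in\mathcal F$ and $P(f\neq g)\le\epsilon_j$.

**Lemma 2 (Cost per scale).** Let $Q$ be $\eta$-contracting with $\eta>0$, and let $\mathrm{KL}(\nu\|\mu)\le\tau$. For every integer $\ell\ge0$,
$$\mathbb E_{Z\sim\nu}\|Q_Z-P\|_{\mathcal F}\le C\sqrt{\eta(d+\tau)}+32\,\eta d\ell+R_\ell.$$
Here $R_\ell=0$ if $\log|\mathcal F|\le d2^\ell$, and otherwise $R_\ell=\epsilon_\ell+\mathbb E_\nu\sup_{N\in\mathcal N_\ell}Q_Z(N)$.

An approximation of accuracy $\epsilon_j$ has a description of length $O(d2^j)$. Moving a fraction $p$ of the observations into a set of probability $\epsilon_j$ costs about $mp2^j$ in divergence. Hence each fine scale can account for a fraction $O(d/m)$ of the sample.

Combining chaining with information bounds follows Audibert and Bousquet (2007) and Asadi et al. (2018). Here we use doubly exponential scales and the Poisson tail of rare sets. The proof is in Section S1.

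### 3.2 A triangular code

Take a grid of sites $V=\{1,\dots,L\}\times\{1,\dots,J\}$. The first coordinate of a site $v$ is its *level* $|v|$, and the second is its column. A *link* $e=(u;\{v,v'\})$ consists of a lower site $u$ and two distinct upper sites, both of level greater than $|u|$. We use two designs, each with an integer base $B$.

- *Complete design.* Here $J=1$ and $B=L+1$, and all possible links are present.
- *Local design.* Here $B=128$. A link is present when $2^{\min(|v|,|v'|)-|u|}$ exceeds the $\ell_\infty$ diameter of $\{u,v,v'\}$.

Site $v$ carries a binary word $W_v$ of length $B^{|v|}$. For each link $e=(u;\{v,v'\})$, reserve segments $W_v[e]$ and $W_{v'}[e]$ of length $B^{|u|}$. Different links use disjoint segments. Let $\mathcal C$ be the linear code over $\mathbb F_2$ defined by
$$W_v[e]+W_{v'}[e]=W_u\quad\text{for every link }e.\tag{4}$$

**Lemma 3 (Properties of the code).** In both designs the segments fit inside the words, and the following hold.

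(a) If $W$ is uniform on $\mathcal C$, then each $W_v$ is uniform, and $(W_v)_{v\in V}$ is 2-entropically independent.

(b) A set of sites that contains no link has at most $s$ elements. Here $s=2$ in the complete design and $s=2J+\log^*L$ in the local design.

Equation (4) is additive secret sharing with a separate key for each authorized pair (Benaloh and Leichter, 1990). The links can be ordered so that each one, given its predecessors, contributes a single fresh uniform segment. Part (a) follows by conditioning in this order. This is a finite-field form of the transformation of Rosenblatt (1952), whose linear form, triangular whitening, is used by Sen and Saha (2026) for spatial residuals. Section S2 gives the proof.

### 3.3 From the code to a learning problem

A feature is a triple $x=(v,\omega,(y_t)_{1\le t<|v|})$, where $\omega$ and the $y_t$ are binary words of length $B^{|v|}$. A parameter is $\theta=(a_t,b^t)_{1\le t\le L}$, with $a_t\in\mathbb F_2$ and $b^t\in\mathcal C$. Define
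$$\phi_t(v,\omega)=a_t\omega+b^t_v.$$
Set $h_\theta(x)=1$ if $y_t=\phi_t(v,\omega)$ for all $t<|v|$ and the first bit of $\phi_{|v|}(v,\omega)$ is one. Otherwise set $h_\theta(x)=0$. Let $\mathcal H_{L,J}$ be the class of these classifiers.

To generate data for $\theta$, draw $W$ uniformly from $\mathcal C$. At each site $v$, observe
$$X_v=\big(v,W_v,(\phi_t(v,W_v))_{t<|v|}\big)\quad\text{with label }h_\theta(X_v).\tag{5}$$

**Proposition 1 (A hard class).** The class $\mathcal H_{L,J}$ has VC dimension at most $3(s+J)$. For each $\theta$, the sample (5) is 2-entropically independent. If $\theta$ is uniform, then for every site $v$, any learner given this sample errs with probability at least $1/4$ on a fresh example from the marginal law at $v$.

The sample reveals only the codewords $W$ and $a_tW+b^t$, which carry no information about the slopes $a_t$. Section S3 proves this and bounds the VC dimension.

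## 4 Theoretical guarantees

We first state the upper bound and then show that it cannot be improved. We end with stronger assumptions under which it can.

### 4.1 Uniform convergence

Let $D=\mathrm{KL}(\mu\|\mu_1\otimes\cdots\otimes\mu_n)$ be the total correlation of the sample.

**Theorem 1 (Generalization gap).** Suppose the sample is $K$-entropically independent. For every $\delta\in(0,1/2]$, with probability at least $1-\delta$,
$$\Delta\le C\sqrt{\frac{d+\log(1/\delta)}m}+\frac{Cd}m\min\Big\{\Lambda(|\mathcal F|),\ \log\frac{n+D}\delta\Big\}.\tag{6}$$
The expectation $\mathbb E\Delta$ satisfies the same bound with $\delta=1/2$.

The first term is the rate for $m$ independent observations. It dominates once $m$ exceeds $d$ times the square of the minimum in (6). On a finite domain, Sauer's lemma gives $\Lambda(|\mathcal F|)\le\log\{2+\log(|\mathcal Z|+1)\}$. The proof is in Section S4.

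### 4.2 Impossibility and optimality

Let $\mathcal R_{n,K}(\mathcal H)$ be the minimax expected excess risk over all $K$-entropically independent samples of size $n$ with identical marginals. Learners may be randomized and may return classifiers outside $\mathcal H$.

**Theorem 2 (Finite VC dimension is not sufficient).** There is a countable class $\mathcal H$ of VC dimension at most nine with $\mathcal R_{n,2}(\mathcal H)\ge1/4$ for every $n$. This holds even for exchangeable samples labelled without noise by a member of $\mathcal H$.

**Theorem 3 (Minimax rate).** Let $2\le K\le n$, $M\ge2^d$ and $d\ge18+6\log^*M$. Then, up to universal constants,
$$\sup_{\mathrm{VC}(\mathcal H)\le d,\ |\mathcal H|\le M}\mathcal R_{n,K}(\mathcal H)\ \asymp\ \min\Big\{1,\ \sqrt{\frac dm}+\frac dm\Lambda(M)\Big\}.$$

Empirical risk minimization attains this rate, so the worst-case value of $\mathbb E\Delta$ has the same order. Equivalently, the worst-case number of observations needed for a small excess risk $\varepsilon$ is
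$$\Theta\Big(\frac{Kd}{\varepsilon^2}+\frac{Kd}{\varepsilon}\log\Big(2+\frac{\log M}d\Big)\Big).$$
Theorem 2 uses the complete design. Theorem 3 uses the local design, whose word lengths grow by only a constant factor per level. Both proofs are in Section S5.

### 4.3 When the condition survives conditioning

In the complete design, fixing one observation makes any other observation determine everything below both of them. Assumptions that exclude this behaviour give an exponentially better dependence on the size of the class.

**Theorem 4 (Triple logarithm).** Let $\mathcal F$ be finite, and write $\Lambda=\Lambda(|\mathcal F|)$.

(a) Suppose that for every set $S$, the conditional law of the remaining observations given $Z_S$ is almost surely $K$-entropically independent. Then
$$\mathbb E\Delta\le C\sqrt{d/m}\,\log\big(2+\Lambda\sqrt{d/m}\big).$$

(b) Suppose instead that entropy approximately tensorizes with constant $A\ge1$. That is, for every $\nu$ of finite divergence,
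$$\mathrm{KL}(\nu\|\mu)\le A\sum_i\{\mathrm{KL}(\nu\|\mu)-\mathrm{KL}(\nu_{-i}\|\mu_{-i})\},$$
where the subscript $-i$ omits the $i$th observation. Then $\mathbb E\Delta\le CA\sqrt{d/n}\,\log(n+\Lambda)$.

The proof, in Section S6, repeatedly keeps a random subsample and redraws the rest. Each round changes the empirical measure only slightly and multiplies the cost per scale by a fixed factor below one.

## 5 Gaussian random fields

Let $G_1,\dots,G_n$ be jointly Gaussian vectors, each standard normal, whose joint covariance matrix $\Sigma$ is positive definite. Let $Z_i=\psi_i(G_i,U_i)$, where the $\psi_i$ are measurable and the $U_i$ are independent of each other and of the field. Both features and labels may therefore be spatially dependent.

Chen et al. (2015, Theorem 1) prove (3) for the $G_i$ with $K=\lambda_{\max}(\Sigma)$, and it passes to the $Z_i$. Data processing gives
$$D\le-\tfrac12\log\det\Sigma=\tfrac12\sum_k\log(1/v_k),$$
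where $v_k$ is the variance of the $k$th scalar coordinate given the preceding ones. Theorem 1 therefore yields
$$\mathbb E\Delta\le C\sqrt{\frac{d\,\lambda_{\max}(\Sigma)}n}+\frac{Cd\,\lambda_{\max}(\Sigma)}n\log\Big(2n+\sum_k\log\frac1{v_k}\Big).$$
Small prediction variances enter only through a double logarithm.

For example, take a stationary scalar field on a $\sqrt n\times\sqrt n$ grid. Suppose it has a positive nugget, and correlations of size $O(r^{-\beta})$ at distance $r$, with $0<\beta<2$. Summing the rows of $\Sigma$ gives $\lambda_{\max}(\Sigma)=O(n^{1-\beta/2})$, and the nugget gives $D=O(n)$. Thus
$$\mathbb E\Delta=O\big(\sqrt d\,n^{-\beta/4}+d\,n^{-\beta/2}\log n\big),$$
even though the correlations need not be summable.

## 6 Discussion

Under entropic independence, $n/K$ is a valid effective sample size for each fixed hypothesis, but VC dimension alone does not guarantee learnability. A hypothesis can overfit a fraction of order $Kd/n$ of the sample at each doubly exponential scale. The number of these scales determines the minimax rate. It is very small for classes of realistic size, so the results also support the usual effective sample size correction.

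Three cases remain open. The lower bounds require $K\ge2$. For $9\le d<18+6\log^*M$, Theorem 2 shows that some dependence on $M$ is necessary, but we do not determine its exact order. Finally, Theorem 4 gives upper bounds only. We do not know whether its triple logarithm can be removed.

## References

- Adams, T. M. and Nobel, A. B. (2010). Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling. *Annals of Probability*, 38.
- Anari, N., Jain, V., Koehler, F., Pham, H. T. and Vuong, T.-D. (2022). Entropic independence: optimal mixing of down-up random walks. *STOC*.
- Anthony, M. and Bartlett, P. L. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.
- arXiv:2612.24970 (2026). Uniform convergence and optimal agnostic learning under Dobrushin dependence.
- Asadi, A. R., Abbe, E. and Verdú, S. (2018). Chaining mutual information and tightening generalization bounds. *NeurIPS*.
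- Audibert, J.-Y. and Bousquet, O. (2007). Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 8.
- Benaloh, J. and Leichter, J. (1990). Generalized secret sharing and monotone functions. *CRYPTO '88*.
- Blanca, A., Caputo, P., Chen, Z., Parisi, D., Štefankovič, D. and Vigoda, E. (2022). On mixing of Markov chains: coupling, spectral independence, and entropy factorization. *Electronic Journal of Probability*, 27.
- Carlen, E. A. and Cordero-Erausquin, D. (2009). Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geometric and Functional Analysis*, 19.
- Carlen, E. A., Lieb, E. H. and Loss, M. (2006). An inequality of Hadamard type for permanents. *Methods and Applications of Analysis*, 13.
- Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 280.
- Dagan, Y., Daskalakis, C., Dikkala, N. and Jayanti, S. (2019). Learning from weakly dependent data under Dobrushin's condition. *COLT*.
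- Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20.
- Gavinsky, D., Lovett, S., Saks, M. and Srinivasan, S. (2015). A tail bound for read-k families of functions. *Random Structures & Algorithms*, 47.
- Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 69.
- Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Annals of Mathematical Statistics*, 23.
- Sen, A. B. and Saha, A. (2026). Conformal prediction for spatially dependent data via sequential whitening. arXiv:2610.10168.
- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Wang, Y., Guo, Z.-C. and Ramon, J. (2017). Learning from networked examples. *ALT*.
- Young, R. (2026). How many independent samples does a satellite image contain? Generalization bounds for spatially dependent data. arXiv:2610.08227.
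- Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*, 22.

---

# Supplementary Material

Sections S1–S3 prove the results of Section 3. Sections S4–S6 derive the theorems from them.

## S1 The cost of one scale

*Proof of Lemma 2.* Put $\sigma=\sqrt{\eta(d+\tau)}$. The left side is at most one, so we may assume $\sigma\le1$.

*Step 1: approximations.* By Haussler (1995, Corollary 1), an $\epsilon$-separated subset of $\mathcal F$ in $L_1(P)$ has at most $e(d+1)(2e/\epsilon)^d$ elements. Hence there are $\epsilon_j$-nets $\mathcal F_j\subseteq\mathcal F$ with $\log|\mathcal F_j|\le5d2^j$. If $\log|\mathcal F|\le d2^\ell$, take $\mathcal F_\ell=\mathcal F$.

Let $f\in\mathcal F$ and $\xi\in\{-1,1\}$ be arbitrary measurable functions of $Z$. Since $\mathcal F$ is countable, it suffices to bound $\mathbb E_\nu\,\xi(Q_Z-P)f$. Choose $f_j\in\mathcal F_j$ within $\epsilon_j$ of $f$, with $f_\ell=f$ when $\mathcal F_\ell=\mathcal F$. Then
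$$f=f_0+\sum_{j=0}^{\ell-1}(f_{j+1}-f_j)+(f-f_\ell).$$
The last term contributes at most $R_\ell$.

*Step 2: conditioning.* Let $U$ be a function of $Z$ with at most $e^H$ values, and let $\nu^u=\nu(\cdot\mid U=u)$. Then $\mathbb E\,\mathrm{KL}(\nu^U\|\mu)$ equals $\mathrm{KL}(\nu\|\mu)$ plus the entropy of $U$. Contraction gives
$$\mathbb E\,\mathrm{KL}(\nu^UQ\|P)\le\eta(\tau+H).\tag{S1}$$
With $U=(\xi,f_0)$, the inequalities of Pinsker and Jensen bound the contribution of $f_0$ by $\sqrt{\eta(\tau+6d)/2}\le2\sigma$.

*Step 3: one increment.* Take $U=(\xi,f_j,f_{j+1})$, so that $H\le16d2^j$. The function $g=\xi(f_{j+1}-f_j)$ is determined by $U$. It satisfies $|g|\le1$ and $P(g\ne0)\le2\epsilon_j$. For $\lambda>0$,
$$\log Pe^{\lambda(g-Pg)}\le P(e^{\lambda g}-1-\lambda g)\le\epsilon_j\lambda^2e^\lambda.$$
Apply the Donsker–Varadhan inequality given $U$, and then use (S1). This yields
$$\mathbb E_\nu(Q_Z-P)g\le\frac{\eta(\tau+16d2^j)}\lambda+\epsilon_j\lambda e^\lambda.\tag{S2}$$

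If $\epsilon_j\ge\sigma^4$, take $\lambda=\sigma\epsilon_j^{-1/4}\le1$. Then (S2) is at most $19\cdot2^j\epsilon_j^{1/4}\sigma$.

If $\epsilon_j<\sigma^4$, take $\lambda=2^{j-1}$, so that $e^\lambda=\epsilon_j^{-1/2}$. Then (S2) is at most $2^{1-j}\eta\tau+32\eta d+2^j\epsilon_j^{1/4}\sigma$.

The series $\sum_j2^j\epsilon_j^{1/4}$ converges, and $\eta\tau\le\sigma^2\le\sigma$. Summing over $j<\ell$ proves the lemma. ∎

## S2 Properties of the code

*Proof of Lemma 3.*

*Step 1: the segments fit.* Fix a site $v$ and an integer $g\ge1$. Count the links in which $v$ is an upper site and the lower site has level $|v|-g$.

In the complete design there are at most $L$. The total length reserved in $W_v$ is then at most $L\sum_{g\ge1}B^{|v|-g}=B^{|v|}$.

In the local design, such a link has diameter less than $2^g$. There are at most $2^{g+1}$ choices for the lower site and $4^{g+1}$ for the other upper site. The total length is at most $\sum_{g\ge1}8^{g+1}B^{|v|-g}=\frac8{15}B^{|v|}$.

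*Step 2: sequential form.* Partition the bits of $W$ into blocks. The unreserved part of each word is one block with a single segment. Each link $e$ gives one block with the two segments $W_v[e]$ and $W_{v'}[e]$. List the unreserved blocks first, and then the links in increasing order of the level of their lower site. Denote the blocks by $Y_1,Y_2,\dots$, and let $\lambda_k$ be the length of one segment of $Y_k$.

A link with lower site $u$ comes after every block that meets $W_u$. Indeed, those blocks are the unreserved part of $W_u$ and links whose lower sites have level less than $|u|$. Given the earlier blocks, (4) therefore leaves exactly $2^{\lambda_k}$ values for $Y_k$. Each segment of $Y_k$ parametrizes these values bijectively.

It follows that $\log|\mathcal C|=\sum_k\lambda_k\log2$. Under the uniform law $\mu$ on $\mathcal C$, each segment is uniform given the earlier blocks. The segments of $W_v$ lie in distinct blocks, so $W_v$ is uniform.

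*Step 3: entropic independence.* It suffices to consider laws $\nu$ supported on $\mathcal C$. Write $H_\nu$ for entropy under $\nu$, and define
$$\gamma_k=\lambda_k\log2-H_\nu(Y_k\mid Y_{<k})\ge0.$$
Then $\mathrm{KL}(\nu\|\mu)=\sum_k\gamma_k$.

Write $k\sim v$ if block $k$ meets $W_v$, and let $Y_{k,v}$ be the corresponding segment. The chain rule and the fact that conditioning reduces entropy give
$$H_\nu(W_v)\ge\sum_{k\sim v}H_\nu(Y_{k,v}\mid Y_{<k})=\sum_{k\sim v}H_\nu(Y_k\mid Y_{<k}).$$
Hence $\mathrm{KL}(\nu_v\|\mu_v)\le\sum_{k\sim v}\gamma_k$. Each block meets at most two words, so summing over $v$ proves (a).

*Step 4: sets without links.* In the complete design any three sites form a link, so $s=2$.

For the local design, put $r_0=1$ and $r_{i+1}=2^{r_i}$. Split the columns into consecutive groups of size $r_i$, the last of which may be shorter. These partitions are nested because $r_i$ divides $r_{i+1}$. An *$i$-box* is the product of $r_i$ consecutive levels and one such group.

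Consider a set without links inside an $(i+1)$-box, and delete one point of highest level. The remaining points lie in $r_i$ consecutive levels. Otherwise, a lowest point $u$ and two highest points $v,v'$ of the original set would satisfy $2^{\min(|v|,|v'|)-|u|}\ge r_{i+1}$. Their diameter is less than $r_{i+1}$, so they would form a link. The remaining points are thus covered by $i$-boxes, one for each group of $r_i$ columns.

Start from $i=\log^*L$, for which $r_i\ge L$, and descend. At stage $i\ge1$ we delete at most $\lceil J/r_i\rceil$ points. At the end, at most one point remains in each column. The set therefore has at most
$$J+\sum_{i=1}^{\log^*L}\lceil J/r_i\rceil\le2J+\log^*L$$
points. ∎

## S3 The hard class

*Proof of Proposition 1.* For fixed $\theta$, the labelled example at $v$ is a function of $W_v$. Lemma 3(a) then gives entropic independence.

*Step 1: a shattered set has at most three points at each site.* Suppose four points at site $v$ are shattered. Two distinct features at $v$ with the same $\omega$ cannot both have label one, so their words $\omega^1,\dots,\omega^4$ are distinct.

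Consider the hypotheses that give label one to the first two points. For $t<|v|$, the equations $y^1_t=a_t\omega^1+b^t_v$ and $y^2_t=a_t\omega^2+b^t_v$ determine $a_t$ and $b^t_v$. The labels at $v$ then depend only on $a_{|v|}$ and the first bit of $b^{|v|}_v$. The label of the first point determines the second of these bits from the first. The last two points therefore receive at most two labellings, a contradiction.

*Step 2: a shattered set occupies at most $s+J$ sites.* Let $I$ be the set of occupied sites. Keep one point at each $v\in I$, and let $\omega^v$ be its word. Call $u\in I$ *covered* if it is the lower site of a link contained in $I$. The uncovered sites contain no link, so there are at most $s$ of them.

Let $u$ be covered. Choose $\theta$ that gives label one to all the kept points, and $\tilde\theta$ that gives label one to all of them except the point at $u$. For some $t\le|u|$, the functions $\phi_t$ and $\tilde\phi_t$ differ at $(u,\omega^u)$. They agree at $(v,\omega^v)$ for every $v\in I$ with $|v|>|u|$, because both equal the coordinate $y_t$ of that point.

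Put $a=a_t+\tilde a_t$ and $b=b^t+\tilde b^t\in\mathcal C$. Then $b_v=a\omega^v$ at all these higher sites, while $b_u\ne a\omega^u$. If $a=0$, the link covering $u$ forces $b_u=0$, a contradiction. So $a=1$. We have found a codeword $b(u)$ with
$$b(u)_v=\omega^v\ \text{ for all }v\in I\text{ with }|v|>|u|,\qquad b(u)_u\ne\omega^u.\tag{S3}$$

Suppose $u$ and $u'$ are covered and $|u|<|u'|$. By (S3), the codewords $b(u)$ and $b(u')$ agree at both upper sites of a link covering $u'$. By (4), they agree at $u'$. However, (S3) gives $b(u)_{u'}=\omega^{u'}\ne b(u')_{u'}$.

All covered sites therefore have the same level, and there are at most $J$ of them. Together with Step 1, this bounds the VC dimension by $3(s+J)$.

*Step 3: no learner succeeds.* Let $\theta$ be uniform and put $c^t=a_tW+b^t$. The $b^t$ are independent and uniform on $\mathcal C$, so $(W,c^1,\dots,c^L)$ is independent of $(a_1,\dots,a_L)$. The labelled sample is a function of the former, because $\phi_t(v,W_v)=c^t_v$.

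A fresh example at $v$ uses an independent uniform word $\omega$, and
$$\phi_t(v,\omega)=c^t_v+a_t(\omega+W_v).$$
Its feature involves only the slopes $a_t$ with $t<|v|$. With probability $1/2$, the first bit of $\omega+W_v$ is one. On that event, the label is $a_{|v|}$ plus the first bit of $c^{|v|}_v$. It is then a fair bit given the sample and the feature. The error probability is at least $1/4$. ∎

## S4 The upper bound

*Proof of Theorem 1.* We apply Lemma 2 with $Q_z=P_z$ and $\eta=1/m$, once for each entry of the minimum in (6).

*Step 1: finite classes.* Let $\ell\ge0$ be the least integer with $\log|\mathcal F|\le d2^\ell$. Then $\ell\le3\Lambda(|\mathcal F|)$ and $R_\ell=0$.

Suppose that $\mu(\Delta>t)>\delta$. The law $\nu=\mu(\cdot\mid\Delta>t)$ has divergence at most $\log(1/\delta)$ from $\mu$, and $\mathbb E_\nu\Delta>t$. Lemma 2 then bounds $t$ as required.

*Step 2: small sets under the product law.* Suppose $D<\infty$. Put $r=\lceil\exp\{2(n+D)/\delta\}\rceil$, so that $r\ge n+1$. Let $\ell$ be the least integer with $\epsilon_\ell\le1/(2nr)$. Then $\ell\le C\log\{(n+D)/\delta\}$. Let $\mathcal E$ be the event that some set in $\mathcal N_\ell$ contains at least $4d+2$ observations, and let $\mu^\otimes=\mu_1\otimes\cdots\otimes\mu_n$. We claim that $\mu^\otimes(\mathcal E)\le1/r$.

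For each $i$, draw $r$ independent values from $\mu_i$ and select one of them uniformly, independently over $i$. The selected vector has law $\mu^\otimes$. When it lies in $\mathcal E$, choose a set that witnesses this. The expected number of unselected values in that set is at most $nr\epsilon_\ell\le1/2$. Hence, with probability at least $\mu^\otimes(\mathcal E)/2$, some set in $\mathcal N_\ell$ contains at least $4d+2$ of the $nr$ values and all of the values it contains are selected.

Now condition on the $nr$ values. By Sauer's lemma, the sets $\{f\ne g\}$ have at most $(nr+1)^{2d}\le r^{4d}$ traces on them. A fixed trace with at least $4d+2$ entries is entirely selected with probability at most $r^{-4d-2}$. So $\mu^\otimes(\mathcal E)\le2r^{-2}\le1/r$.

*Step 3: change of measure.* Data processing gives $\mu(\mathcal E)\log r\le D+\log2$, and hence $\mu(\mathcal E)\le\delta/2$.

Suppose that $\mu(\Delta>t)>\delta$. Let $\nu$ be $\mu$ conditioned on $\{\Delta>t\}\setminus\mathcal E$. Its divergence from $\mu$ is at most $\log(2/\delta)$. Under $\nu$,
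$$R_\ell\le\epsilon_\ell+(4d+1)/n\le6d/m.$$
Lemma 2 again bounds $t$, which proves (6). Integrating the tail bound gives the statement about $\mathbb E\Delta$. ∎

## S5 The lower bounds

The sample (5) has a different marginal at each site. A random permutation removes this difference without changing the constant.

**Lemma S1 (Random order).** If $(Y_1,\dots,Y_k)$ is 2-entropically independent and $\pi$ is an independent uniform permutation, then $(Y_{\pi(1)},\dots,Y_{\pi(k)})$ is 2-entropically independent.

*Proof.* Carlen et al. (2006, Theorem 1.1) show that every nonnegative $k\times k$ matrix $(\alpha_{ij})$ satisfies
$$\mathbb E\prod_i\alpha_{i\pi(i)}\le\prod_i\Big(k^{-1}\sum_j\alpha_{ij}^2\Big)^{1/2}.$$
Take $\alpha_{ij}=\{\mathbb E g_i(Y_j)^2\}^{1/2}$. Applying (3) given $\pi$, and then this inequality, yields
$$\mathbb E\prod_ig_i(Y_{\pi(i)})\le\mathbb E\prod_i\alpha_{i\pi(i)}\le\prod_i\{\mathbb Eg_i(Y_{\pi(i)})^2\}^{1/2}.\qquad∎$$

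*Proof of Theorem 2.* Use the complete design, and place the classes $\mathcal H_{L,1}$, $L\ge1$, on disjoint domains. Extend each hypothesis by zero outside its own domain, and let $\mathcal H$ be the union. Some hypothesis gives label one to every point of a shattered set, so such a set lies in a single domain. Proposition 1 bounds its size by $3(2+1)=9$.

Given $n$, take the sample (5) with $L=n$, in random order. It is exchangeable and noiseless, and it is 2-entropically independent by Lemma S1. By Proposition 1, any learner has expected error at least $1/4$ on average over $\theta$, and hence for some $\theta$. The best error in $\mathcal H$ is zero. ∎

*Proof of Theorem 3.* The upper bound follows from Theorem 1. We prove the lower bound separately for the two terms.

*Step 1: the first term.* Use all $2^d\le M$ classifiers on $d$ points. Draw $\lceil n/\lfloor K\rfloor\rceil\le4m$ i.i.d. examples, and repeat each at most $\lfloor K\rfloor$ times to obtain $n$ observations. This sample is $K$-entropically independent. Lemma 1(b) gives the lower bound $c\min\{1,\sqrt{d/m}\}$.

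*Step 2: parameters for the second term.* Put $k=\lfloor K/2\rfloor$ and $n'=\lceil n/k\rceil$, so that $2m\le n'\le8m$. Use the local design with
$$J=\lfloor d/18\rfloor,\qquad L=\min\Big\{\Big\lfloor\frac19\log_2\frac{\log_2M}J\Big\rfloor,\ \Big\lfloor\frac{n'}J\Big\rfloor\Big\}.$$
If $L=0$, then either $\Lambda(M)\le C$ or $m\le d$. In both cases Step 1 already proves the theorem. Assume therefore that $L\ge1$.

By Proposition 1 and Lemma 3(b), the VC dimension of $\mathcal H_{L,J}$ is at most $9J+3\log^*L\le d$. Counting parameters gives
$$\log_2|\mathcal H_{L,J}|\le L(1+2J\cdot128^L)\le J2^{9L}\le\log_2M.$$

*Step 3: the sample.* Add one feature at which every hypothesis is zero. Pad the $LJ$ examples (5) with $n'-LJ$ copies of this feature, labelled zero. Permute the $n'$ examples uniformly. Then repeat each position between one and $k$ times, in a fixed pattern, to obtain $n$ observations. The marginals are identical. By Lemma S1, the sample is entropically independent with constant $2k\le K$.

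A test example comes from each site with probability $1/n'$. By Proposition 1, any learner has expected excess risk at least $LJ/(4n')$ for some $\theta$.

If $L=\lfloor n'/J\rfloor$, this is at least $1/8$. Otherwise, since $(\log_2M)/J\ge2+(\log M)/d$, we have $L\ge\Lambda(M)/18$. Together with $J\ge d/36$ and $n'\le8m$, this gives the lower bound $c\,d\Lambda(M)/m$. ∎

## S6 Repeated conditioning

*Proof of Theorem 4.* Take $\ell\le3\Lambda$ as in Step 1 of Section S4, so that $R_\ell=0$.

*Step 1: a general bound.* Let $S$ be a random subset of $\{1,\dots,n\}$ that is independent of $Z$, is uniform given its size, and has at least $k\ge1$ elements. Suppose that for some $\rho\in(0,1)$,
$$\mathbb E_S\,\mathrm{KL}(\nu_S\|\mu_S)\le\rho\,\mathrm{KL}(\nu\|\mu)\quad\text{for all }\nu.\tag{S4}$$
Let $T$ be the kernel that draws $S$, keeps $Z_S$, and redraws the other observations from their conditional law under $\mu$. It preserves $\mu$. By convexity and (S4), $\mathrm{KL}(\nu T\|\mu)\le\rho\,\mathrm{KL}(\nu\|\mu)$.

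Let $Z^0=Z,Z^1,Z^2,\dots$ be the resulting stationary chain. Two consecutive states share the subsample indexed by $S$, and each of them separately is independent of $S$. Comparing both with that subsample, Lemma 1(a) gives
$$\mathbb E\|P_{Z^j}-P_{Z^{j+1}}\|_{\mathcal F}\le C\sqrt{d/k}.$$

Suppose $z\mapsto P_z$ is $\eta_0$-contracting. Then $Q^t_z=\mathbb E[P_{Z^t}\mid Z^0=z]$ is contracting with $\eta_t=\rho^t\eta_0$. The triangle inequality, Jensen's inequality and Lemma 2 with $\nu=\mu$ give, for every integer $t\ge0$,
$$\mathbb E\Delta\le\mathbb E\|P_{Z^0}-P_{Z^t}\|_{\mathcal F}+\mathbb E\|Q^t_Z-P\|_{\mathcal F}\le Ct\sqrt{d/k}+C\sqrt{\eta_td}+32\,\eta_td\ell.\tag{S5}$$

*Step 2: part (a).* We may assume $m\ge4$. Reveal the observations in a uniformly random order, and let $S$ contain the first $k=\lfloor m/4\rfloor$ indices. For any fixed set $S'$, the chain rule and the conditional form of (2) give
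$$\sum_{i\notin S'}\{\mathrm{KL}(\nu_{S'\cup\{i\}}\|\mu_{S'\cup\{i\}})-\mathrm{KL}(\nu_{S'}\|\mu_{S'})\}\le K\,\mathrm{KL}(\nu\|\mu)$$
whenever the right side is finite. At each of the first $k$ steps, at least $n/2$ indices remain. Each step therefore adds at most $(2/m)\mathrm{KL}(\nu\|\mu)$ to the expected divergence, and (S4) holds with $\rho=1/2$.

Use (S5) with $\eta_0=1/m$ and $t=\lceil\log_2(1+\ell\sqrt{d/m})\rceil$. Its last two terms are at most $C\sqrt{d/m}$. Since $k\ge m/8$, this proves (a).

*Step 3: part (b).* We may assume $n\ge\max(2,d)$. Start from a law $\nu$ of finite divergence. Redrawing observation $i$ from its conditional law under $\mu$ produces a law with divergence $\mathrm{KL}(\nu_{-i}\|\mu_{-i})$. For uniform $i$, the assumption bounds the mean of this divergence by $\{1-1/(An)\}\mathrm{KL}(\nu\|\mu)$.

Perform $\lfloor n/2\rfloor$ such updates with independent indices. The divergence given the indices then has mean at most $e^{-1/(3A)}\mathrm{KL}(\nu\|\mu)$. Let $S$ be the set of indices never chosen. These observations are unchanged, so data processing gives (S4) with $\rho=e^{-1/(3A)}$ and $k=\lceil n/2\rceil$.

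Data processing also allows $\eta_0=1$. Take $t=\lceil3A\log\{n(1+\ell)\}\rceil$, so that $\eta_t\le1/\{n(1+\ell)\}$. The last two terms of (S5) are then at most $C\sqrt{d/n}$, which proves (b). ∎
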